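# On the Sharp Regularity of Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-attention acts on probability measures, and its smoothness can be measured by a Wasserstein contraction coefficient. On compact domains, Vuckovic, Baratin and Tachet des Combes estimated this coefficient by a quantity proportional to the dimension and to the reciprocal of the smallest value of the interaction potential. We give an exact formula for the coefficient. From it we derive an estimate, valid for every potential and every norm, in which the dimension factor disappears and the reciprocal is replaced by a capacity. We also prove accompanying lower bounds. For the Gaussian potential we determine the coefficient up to universal constants in every dimension, both on balls and for $N$ unbounded tokens. Applications include the exact exponential growth rate at low temperature and the leading-order stability exponent of infinitely deep attention on the sphere.

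## 1 Introduction

Attention (Bahdanau et al., 2015; Vaswani et al., 2017) replaces each token by a weighted average whose weights depend on the whole input. How much can this operation amplify a perturbation? The answer enters robustness guarantees, invertibility criteria and mean-field limits. Any slack in a one-layer estimate is raised to the power of the depth.

Vuckovic, Baratin and Tachet des Combes (2021), henceforth VBT, posed the question for the 1-Wasserstein distance, which can compare inputs of different lengths. For a potential $G\ge\epsilon(G)>0$ on a compact convex set $E\subset\mathbb R^d$ and a lookup function $\ell$, their main theorem states that the contraction coefficient satisfies
$$\tau(\mathbf A)\le 2d\,\|\ell\|_{Lip}\,\frac{(\|G\|_{Lip,\infty}+\|G\|_{\infty,Lip})\operatorname{diam}(E)}{\epsilon(G)}.\tag{1}$$

The factor $1/\epsilon(G)$ accounts for a query that matches none of the keys. In self-attention, however, queries and keys have the same distribution, which limits how much mass such queries can carry. We quantify this limit by a capacity and obtain the following results.

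- **General potentials.** Theorem 5 gives an exact formula for $\tau(\mathbf A)$, with upper and lower bounds in terms of capacity. It implies a version of (1) with optimal constants and no factor $d$. For $G=e^{\beta a}$ with any Lipschitz $a$, it identifies the exact exponential rate in $\beta$.
- **The Gaussian potential on a ball.** Theorem 7 gives the order of $\tau(\mathbf A)$ for all radii $R$ and all $d$. For $R^2\ge 2d/3$ the order is $R^2+R(4/3)^{d/2}$, whereas $1/\epsilon(G)=e^{2R^2}$.
- **The Gaussian potential on $\mathbb R^d$.** Theorem 9 gives the order of the best constant for all lengths $N$ and all $d$. The constant is asymptotic to $2\ln N$ in fixed dimension and has order $\sqrt{N\ln N}$ in high dimension. This corrects the unbounded estimate of VBT.

Sections 2 and 3 cover earlier work and notation, and Section 4 introduces the capacity. The regularity estimates are in Section 5 and their applications in Section 6. The longer proofs are in the appendices.

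## 2 Related Work

To our knowledge, the earlier Wasserstein Lipschitz bounds for general potentials all divide by a pointwise lower bound on the potential. This is true of VBT and of the estimate of Jin et al. (2018) for mean shift with a Lipschitz kernel.

For dot-product attention with score matrix $A$ and value matrix $V$ on a ball of radius $R$, Castin et al. (2024), following Geshkovski et al. (2023), give the $\mathbb W_2$ bound $\|V\|(1+3\|A\|R^2)e^{2\|A\|R^2}$. They also obtain a lower bound, with a smaller exponent in general, from clusters of very unequal mass. We use that device too. Castin et al. (2025) treat other variants of attention, and Cole et al. (2026) prove Hölder continuity on sub-Gaussian measures.

For the Gaussian potential and a fixed length $N$, Kim et al. (2021) prove Lipschitz bounds $O(\ln N)$ in the maximum norm and $O(\sqrt N\ln N)$ in the Euclidean norm. The closest work to our Gaussian results is the preprint arXiv:2612.16942. It obtains a logarithmic modulus of continuity and stability estimates for noncompact laws, by cancelling the mass of a small cube against the normalizing constant. A logarithmic loss in fixed dimension is therefore not a new phenomenon. Our Gaussian results add the sharp joint dependence on dimension and on length or radius, including the lower bounds and the leading constants.

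Cancellation over small cells is classical in kernel regression (Devroye and Krzyżak, 1989), and we use it in Proposition 10(a). Our main tool, Proposition 3, is in the symmetric case a weighted form of the fact that the maximum diversities of orders 0 and 2 coincide. That fact is due to Leinster and Meckes (2016) and, on compact spaces, to Leinster and Roff (2021). We include a direct proof.

## 3 Preliminaries

### 3.1 Attention

Let $\|\cdot\|$ be any norm on $\mathbb R^d$ (VBT use $\ell_1$), and let $|\cdot|$ be the Euclidean norm. Unless stated otherwise, $E\subset\mathbb R^d$ is compact with diameter $D>0$. The **interaction potential** is $G=e^a$ with $a:E\times E\to\mathbb R$ continuous, and the **lookup** $\ell:E\to\mathbb R^d$ is Lipschitz.

**Definition 1 (Self-attention).** For $\mu\in\mathcal P(E)$, put
$$Z_\mu(x)=\int G(x,y)\,\mu(dy),\qquad \Gamma_\mu(x)=\frac{\int G(x,y)\ell(y)\,\mu(dy)}{Z_\mu(x)},\qquad \mu\mathbf A_\mu=(\Gamma_\mu)_\#\mu .$$

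On an empirical measure $m(X)=\frac1N\sum_i\delta_{x_i}$ this is ordinary self-attention. VBT also allow a Markov lookup kernel $L$. That case is covered by taking $\ell(y)=\int v\,L(y,dv)$, whose Lipschitz constant is at most their $\tau(L)$.

We write $\mu(f)=\int f\,d\mu$ and $\epsilon(G)=\min G$. As in VBT, $\|G\|_{Lip,\infty}$ and $\|G\|_{\infty,Lip}$ are the uniform Lipschitz constants in the first and second variable. The symbol $\asymp$ denotes equality up to universal positive factors.

### 3.2 Wasserstein Distance

The distance $\mathbb W_1(\mu,\nu)$ is the minimum of $\int\|y-y'\|\,d\pi$ over couplings $\pi$ of $\mu$ and $\nu$. It also equals the supremum of $\mu(f)-\nu(f)$ over 1-Lipschitz $f$ (Villani, 2009). The **contraction coefficient** is
$$\tau(\mathbf A)=\sup_{\mu\ne\nu}\frac{\mathbb W_1(\mu\mathbf A_\mu,\nu\mathbf A_\nu)}{\mathbb W_1(\mu,\nu)}\in[0,\infty].$$

## 4 Modelling the Influence of a Token

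Moving a token changes its own output, because it is a query. It also changes the other outputs, because it is a key. To describe the second effect, set
$$\lambda_\mu(dx)=\frac{\mu(dx)}{Z_\mu(x)},\qquad \Phi_\mu(x,y)=G(x,y)\big(\ell(y)-\Gamma_\mu(x)\big).$$
Since $\int\Phi_\mu(x,y)\,\mu(dy)=0$, we have
$$\Gamma_\nu(x)-\Gamma_\mu(x)=\frac1{Z_\nu(x)}\int\Phi_\mu(x,y)\,(\nu-\mu)(dy).\tag{2}$$

For $\mu=m(X)$, the number $\lambda_\mu(G(\cdot,x_j))$ is the $j$-th column sum of the attention matrix. We need to bound such integrals uniformly in $\mu$.

**Definition 2 (Capacity).** For bounded measurable $w\ge0$ on $E$, put
$$\mathcal I(\eta)=\iint\sqrt{G(x,x')G(x',x)}\,\eta(dx)\eta(dx'),\qquad \operatorname{Cap}_G(w)=\sup_{\eta\in\mathcal P(E)}\frac{\eta(\sqrt w)^2}{\mathcal I(\eta)}.$$

Clearly $\operatorname{Cap}_G(w)\le\|w\|_\infty/\epsilon(G)$. The capacity can be much smaller, because the energy $\mathcal I$ is an average rather than a minimum.

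**Proposition 3.** We have $\sup_\mu\lambda_\mu(w)\le\operatorname{Cap}_G(w)$, with equality if $G$ is symmetric.

*Proof.* Suppose $\lambda_\mu(w)>0$. Let $g=\sqrt w/Z_\mu$ and $\eta=g\mu$, so that $\eta(\sqrt w)=\lambda_\mu(w)$. By the arithmetic-geometric mean inequality,
$$\mathcal I(\eta)\le\iint\frac{g(x)^2G(x,x')+g(x')^2G(x',x)}2\,\mu(dx)\mu(dx')=\mu(g^2Z_\mu)=\lambda_\mu(w).$$
The ratio in Definition 2 is unchanged by normalizing $\eta$, so the inequality follows. If $G$ is symmetric, then $\mathcal I(\mu)=\mu(Z_\mu)$, and Cauchy–Schwarz gives $\mu(\sqrt w)^2\le\lambda_\mu(w)\,\mathcal I(\mu)$. ∎

**Definition 4 (Influence).** The influence of a move from $y$ to $y'$ in the context $\mu$ is
$$S_\mu(y,y')=\|\Gamma_\mu(y)-\Gamma_\mu(y')\|+\int\|\Phi_\mu(x,y)-\Phi_\mu(x,y')\|\,\lambda_\mu(dx).$$
We write $\sigma=\sup_{\mu,\ y\ne y'}S_\mu(y,y')/\|y-y'\|$.

## 5 Regularity of Attention

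### 5.1 Lipschitz Contractions: Bounded Case

Our estimate involves three constants of the potential:
$$\omega=\frac14\sup_{x\ne x',\ y,y'}\frac{\|y-y'\|}{\|x-x'\|}\,\big|a(x,y)-a(x,y')-a(x',y)+a(x',y')\big|,$$
$$\kappa_0=\sup_y\operatorname{Cap}_G\big(G(\cdot,y)\big),\qquad \kappa_1=\sup_{y\ne y'}\frac{\operatorname{Cap}_G\big(|G(\cdot,y)-G(\cdot,y')|\big)}{\|y-y'\|}.$$

**Theorem 5.** Let $E$ be compact.

(a) We have $\ \tau(\mathbf A)\le\sigma\le\|\ell\|_{Lip}\,(\omega+\kappa_0+D\kappa_1)$.

(b) If $E$ is convex, then $\tau(\mathbf A)=\sigma$.

(c) If $E$ is convex and $\ell=\mathrm{id}$, then $\tau(\mathbf A)\ge\omega$. If moreover $G$ is symmetric, $d\ge2$ and $E$ has nonempty interior, then
$$\max\{\omega,\kappa_0/4\}\le\tau(\mathbf A)\le\omega+\big(1+D\|a\|_{\infty,Lip}\big)\kappa_0 .$$

*Proof.* See Appendix A. ∎

Even the crudest bounds on the capacities sharpen (1).

**Corollary 6.** For every compact $E$ and every norm,
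$$\tau(\mathbf A)\le\|\ell\|_{Lip}\left(1+\frac{\big(\tfrac12\|G\|_{Lip,\infty}+2\|G\|_{\infty,Lip}\big)D}{\epsilon(G)}\right).$$
None of the constants $1,\frac12,2$ can be lowered.

*Proof.* Denote the two Lipschitz constants by $L_1,L_2$, and let $\epsilon=\epsilon(G)$. Then $\omega\le L_1D/(2\epsilon)$ and $\kappa_1\le L_2/\epsilon$. For all $x,x',y$ we have $G(x,y)\le(1+L_2D/\epsilon)G(x,x')$. Hence
$$\sqrt{G(x,y)G(x',y)}\le(1+L_2D/\epsilon)\sqrt{G(x,x')G(x',x)},$$
so $\kappa_0\le1+L_2D/\epsilon$. Now apply Theorem 5(a).

For optimality, take $E=[0,1]$, $\ell=\mathrm{id}$ and any $L\ge0$. If $G=1+Ly$, then Theorem 5(b) with $\mu=\delta_0$ and $y,y'\to1$ gives $\tau(\mathbf A)\ge1+2L$. If $G=1+L\big(h+(2y-1)\min(x,h)\big)$, then $\epsilon=1$, $L_1=L$ and $L_2=2Lh$. In this case $\tau(\mathbf A)\ge\omega\ge\ln(1+2Lh)/(4h)$, which tends to $L/2$ as $h\downarrow0$. ∎

The additive 1 is missing from (1) and is necessary: for $G\equiv1$ and $\ell=\mathrm{id}$, attention fixes every Dirac measure.

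For the Gaussian potential the capacities can be estimated sharply. Put
$$K(R,d)=\min_{0\le t\le1/2}e^{(1-2t)R^2/2}(1-t^2)^{-d/2}.$$

**Theorem 7.** Let $G(x,y)=e^{-|x-y|^2/2}$ and $\ell=\mathrm{id}$, with the Euclidean norm.

(a) On every compact $E$ we have $\omega=D^2/4$, $\kappa_0\le(4/3)^{d/2}$ and $\kappa_1\le(4/3)^{(d+1)/2}$.

(b) If $E$ is a ball of radius $R$, then for all $R>0$ and $d\ge1$,
$$\tau(\mathbf A)\asymp\omega+\kappa_0+D\kappa_1\asymp1+R^2+R\,K(R,d).$$

*Proof.* See Appendix A. ∎

### 5.2 Lipschitz Contractions: Unbounded Case

VBT suggested that boundedness of $E$ cannot be dropped in general. In fact it cannot be dropped for any potential whose attention weights depend on the query.

**Corollary 8.** Let $E$ be convex and unbounded, let $a$ be continuous, and let $\ell=\mathrm{id}$. If $\mu\mapsto\mu\mathbf A_\mu$ is $\mathbb W_1$-Lipschitz on compactly supported measures, then $a(x,y)=u(x)+v(y)$ for some functions $u,v$.

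*Proof.* Let $C$ be the Lipschitz constant. Fix $x\ne x'$ and put $b=a(x,\cdot)-a(x',\cdot)$. Theorem 5(c), applied on the convex hull of $x,x',y,z$, gives
$$|b(y)-b(z)|\le 4C\,\|x-x'\|/\|y-z\|.$$
Use this for two values of $y$ and let $\|z\|\to\infty$. It follows that $b$ is constant. ∎

So on $\mathbb R^d$ the constant must depend on the inputs. For the Gaussian potential, the length of one of them suffices. Put
$$\Lambda(N,d)=\min_{0\le t\le1/2}\Big[N^{1-2t}(1-t^2)^{-d/2}\Big]^{1/(2-2t)}.$$
Note that $1\le\Lambda(N,d)\le\min\{\sqrt N,(4/3)^{d/2}\}$.

**Theorem 9.** Let $E=\mathbb R^d$, $G(x,y)=e^{-|x-y|^2/2}$ and $\ell=\mathrm{id}$, with the Euclidean norm.

(a) If $\mu=m(X)$ has $N$ tokens and $\nu$ is any probability measure with finite first moment, then
$$\mathbb W_1(\mu\mathbf A_\mu,\nu\mathbf A_\nu)\le\Big[2\ln(2N)+20\sqrt{2\ln(2N)}\,\Lambda(N,d)\Big]\,\mathbb W_1(\mu,\nu).$$

(b) Let $\tau_{N,d}$ be the best constant when $\nu$ is also restricted to empirical measures of $N$ tokens. For all $N\ge2$ and $d\ge1$,
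$$\tau_{N,d}\asymp\ln N+\sqrt{\ln N}\,\Lambda(N,d).$$
For fixed $d$ we have $\tau_{N,d}\sim2\ln N$ as $N\to\infty$.

*Proof.* See Appendix B. ∎

For two sequences, part (a) applies with the shorter of the two lengths. By rescaling, the theorem holds unchanged for every bandwidth.

Section 5.2 of VBT states a bound of order $\sqrt{\ln N}$ in fixed dimension. Part (b) shows that this fails already for $d=1$. Their proof rescales the empirical measures to total mass $N$ without rescaling the Wasserstein distance.

**Optimality of the Estimates.** The two sides of Theorem 5(c) differ by a factor of at most $5+4D\|a\|_{\infty,Lip}$, which involves $\ln G$ rather than $G$. We do not remove this factor for general potentials. Theorem 7 shows that the bound in Theorem 5(a) has the right order for the Gaussian potential on every ball.

The minima defining $K$ and $\Lambda$ simplify at the extremes. The function $-\frac12\ln(1-t^2)$ lies above $t^2/2$, and above its tangent at $t=1/2$, which has slope $2/3$. It follows that:

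- $K=(4/3)^{d/2}$ if $R^2\ge2d/3$;
- $\Lambda=(4/3)^{d/2}$ if $d\le2\ln N$;
- $\Lambda\ge\sqrt N\,e^{-(\ln N)^2/(2d)}$, so $\tau_{N,d}\asymp\sqrt{N\ln N}$ if $d\ge(\ln N)^2$.

In particular, the exponential dependence on $d$ is real and its base is optimal.

## 6 Applications of Regularity

### 6.1 Attention at Low Temperature

Let $E$ be compact and convex, let $\ell=\mathrm{id}$, and let $a$ be $L$-Lipschitz in each variable, with $L>0$. Write $\tau_\beta$ for the contraction coefficient of $G=e^{\beta a}$, where $\beta>0$, and $\omega_1$ for the value of $\omega$ at $\beta=1$.

**Proposition 10.** (a) With $\gamma=\max_{x,y}\,[a(x,y)-a(x,x)]$,
$$e^{\beta\gamma}\le\tau_\beta\le3(1+4\beta LD)^{d+1}e^{\beta\gamma}.$$

(b) Use the Euclidean norm. Suppose that $a$ is $C^1$ and that, for some $c,C>0$,
$$a(x,y)-a(x,x)\le-c|x-y|^2,\qquad|\nabla_ya(x,y)|\le C|x-y|.$$
Then
$$\beta\omega_1\le\tau_\beta\le\beta\omega_1+\big(1+CD\sqrt{\beta/c}\big)(2C/c)^{d/2}.$$

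Thus $\tau_\beta$ is polynomially bounded exactly when every token is a best match for itself. No symmetry is assumed.

*Proof.* (a) For $y\ne x$ we have $S_{\delta_x}(y,x)\ge\|y-x\|\,G(x,y)/G(x,x)$. Theorem 5(b) and continuity give the lower bound.

By volume comparison, $E$ can be split into $n\le(1+4\beta LD)^d$ Borel cells $E_j$ of diameter at most $1/(\beta L)$. Within a cell, $G(x,x')\ge G(x,x)/e$. Hence, if $w(x)\le MG(x,x)$ for all $x$,
$$\mathcal I(\eta)\ge\frac1{eM}\sum_j\eta(1_{E_j}\sqrt w)^2\ge\frac{\eta(\sqrt w)^2}{eMn}.$$
This gives $\kappa_0\le en\,e^{\beta\gamma}$ and $\kappa_1\le\beta L\,en\,e^{\beta\gamma}$. Also $\omega\le\beta LD/2$, and Theorem 5(a) gives the upper bound.

(b) Subtracting $a(x,x)$ changes neither $\mathbf A$ nor $\omega$, so assume $a(x,x)=0$. Then $G\ge\tilde G:=e^{-\beta C|x-y|^2/2}$. In particular $c\le C/2$ and $\operatorname{Cap}_G\le\operatorname{Cap}_{\tilde G}$.

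With $w_y(x)=e^{-\beta c|x-y|^2/2}$, we have $G(\cdot,y)\le w_y$ and $|\nabla_yG(\cdot,y)|\le C\sqrt{\beta/c}\,w_y$. After rescaling, Lemma 16 below with $1-t=c/(2C)$ gives $\operatorname{Cap}_{\tilde G}(w_y)\le(2C/c)^{d/2}$. This bounds $\kappa_0$. By Proposition 3, $\operatorname{Cap}_{\tilde G}$ is a supremum of integrals, so integrating the gradient bound along $[y,y']$ bounds $\kappa_1$. Apply Theorem 5(a) and (c). ∎

### 6.2 Infinitely Deep Attention on the Sphere

Let $E=\mathbb S^{d-1}$ with $d\ge2$ and the Euclidean norm, and take $G=e^{\beta\langle x,y\rangle}$ and $\ell=\mathrm{id}$. Geshkovski et al. (2025) model a deep normalized network by
$$\dot X_s=(I-X_sX_s^\top)\,\Gamma_{\mu_s}(X_s),\qquad\mu_s=\operatorname{Law}(X_s).$$
Estimates based on $\epsilon(G)$ give this flow a stability exponent that is itself exponential in $\beta$. The optimal exponent is $\beta+O_d(\sqrt\beta)$ as $\beta\to\infty$.

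**Proposition 11.** The $\mathbb W_1$-Lipschitz constant $C_s$ of $\mu_0\mapsto\mu_s$ satisfies
$$e^{\beta s}\le C_s\le e^{(B+2)s},\qquad B=\beta+\big(1+4\sqrt{\beta/3}\big)(4/3)^{d/2}.$$

*Proof.* On the sphere, $G=e^\beta e^{-\beta|x-y|^2/2}$. After rescaling, Theorem 7(a) gives $\omega+\kappa_0+D\kappa_1\le B$. Couple two solutions optimally at time 0. By (4) below,
$$\mathbb E|\Gamma_{\mu_s}(X_s)-\Gamma_{\mu'_s}(X'_s)|\le B\,\mathbb E|X_s-X'_s|.$$
The two projections differ by at most $2|X_s-X_s'|$ in operator norm, and $|\Gamma|\le1$. Grönwall's lemma gives the upper bound.

For the lower bound, put mass $(1-p)/2$ at each of $\pm e_1$ and mass $p$ at $\sin\theta\,e_1+\cos\theta\,e_2$. By Lemma 15 below, $C_s$ bounds the norm of the $\theta$-derivative of the third particle's position at time $s$. The three-particle system depends smoothly on $(p,\theta)$, so we may let $p\to0$. At $p=0$ the first two particles are stationary and the third obeys $\dot\theta=\cos\theta\tanh(\beta\sin\theta)$. The derivative of this flow at $\theta=0$ is $e^{\beta s}$. ∎

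### 6.3 Other Wasserstein Distances

**Proposition 12.** Let $E$ be compact and convex, let $a$ and $\ell$ be $C^1$, and let $1\le p<\infty$. Then $\mu\mapsto\mu\mathbf A_\mu$ is $\mathbb W_p$-Lipschitz with constant
$$\|\ell\|_{Lip}\big[\omega+(1+D\|a\|_{\infty,Lip})\,\kappa_0^{1/p}\big].$$

*Proof.* Let $(X_0,X_0+V)$ be an optimal coupling, and let $\mu_s$ be the law of $X_s=X_0+sV$. Primes denote an independent copy. The $s$-derivative of $\Gamma_{\mu_s}(X_s)$ has two parts.

The part due to the query has norm at most $\|\ell\|_{Lip}\,\omega\|V\|$, by Proposition 14 below. The part due to the measure is $\mathbb E'[\partial_y\Phi_{\mu_s}(X_s,X_s')V']/Z_{\mu_s}(X_s)$. Its norm is at most
$$\|\ell\|_{Lip}(1+D\|a\|_{\infty,Lip})\;\mathbb E'\left[\frac{G(X_s,X_s')}{Z_{\mu_s}(X_s)}\|V'\|\right].$$
By Jensen's inequality and Proposition 3, the last expectation has $p$-th moment at most $\kappa_0\,\mathbb E\|V\|^p$. Take $L^p$ norms and integrate over $s\in[0,1]$. ∎

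## 7 Conclusion

The Wasserstein regularity of self-attention is governed by the sensitivity of a single query and by the total attention that a single key can receive. The second quantity is controlled by a capacity. Using it in place of the minimum of the potential gives the exact low-temperature rate for every Lipschitz similarity function, and the sharp order for Gaussian attention in every dimension. It remains open to reduce the exact formula to capacities, within a universal factor, for all potentials.

## Appendix A. Proofs From Section 5.1

We begin with a variant of Grüss's covariance inequality.

**Lemma 13.** Let $u,v$ be continuous on $E$, with $(u(z)-u(z'))(v(z)-v(z'))\le M$ for all $z,z'$. Then $\operatorname{Cov}_\eta(u,v)\le M/4$ for every $\eta\in\mathcal P(E)$.

*Proof.* By weak approximation, assume that $\eta$ has finite support. For points of the support, write $z'\preceq z$ if $u(z')\le u(z)$ and $v(z')\le v(z)$. In that case put
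$$\rho(z',z)=\sqrt{(u(z)-u(z'))(v(z)-v(z'))}.$$
If $z''\preceq z'\preceq z$, Cauchy–Schwarz gives $\rho(z'',z)\ge\rho(z'',z')+\rho(z',z)$.

Let $T(z)=\max_{z'\preceq z}\rho(z',z)\in[0,\sqrt M]$. Then $T(z)\ge T(z')+\rho(z',z)$ whenever $z'\preceq z$. Therefore
$$(u(z)-u(z'))(v(z)-v(z'))\le(T(z)-T(z'))^2$$
for comparable pairs. The same holds for incomparable pairs, whose left side is negative. Integrating against $\frac12\eta\otimes\eta$ gives $\operatorname{Cov}_\eta(u,v)\le\operatorname{Var}_\eta T\le M/4$. ∎

**Proposition 14.** For all $\mu,\nu\in\mathcal P(E)$ and $y,y'\in E$,
$$\begin{aligned}\|\Gamma_\mu(y)-\Gamma_\mu(y')\|&\le\|\ell\|_{Lip}\,\omega\,\|y-y'\|,\\ \int\|\Phi_\mu(x,y)-\Phi_\mu(x,y')\|\,\lambda_\nu(dx)&\le\|\ell\|_{Lip}(\kappa_0+D\kappa_1)\|y-y'\|.\end{aligned}\tag{3}$$
Moreover, for every coupling $\pi$ of $\mu$ and $\nu$,
$$\int\|\Gamma_\mu(y)-\Gamma_\nu(y')\|\,d\pi\le\|\ell\|_{Lip}(\omega+\kappa_0+D\kappa_1)\int\|y-y'\|\,d\pi.\tag{4}$$

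*Proof.* Let $b=a(y',\cdot)-a(y,\cdot)$, and let $\eta_s$ be the probability measure proportional to $e^{a(y,\cdot)+sb}\mu$. For a linear functional $\xi$ of norm one, put $u=\xi\circ\ell$. By the definition of $\omega$, Lemma 13 applies to $u$ and $b$ with $M=4\|\ell\|_{Lip}\,\omega\|y-y'\|$. Since $\frac d{ds}\eta_s(u)=\operatorname{Cov}_{\eta_s}(u,b)$, integrating over $[0,1]$ and maximizing over $\xi$ proves the first bound.

For the second, write
$$\Phi_\mu(x,y)-\Phi_\mu(x,y')=G(x,y')\big(\ell(y)-\ell(y')\big)+\big(G(x,y)-G(x,y')\big)\big(\ell(y)-\Gamma_\mu(x)\big).\tag{5}$$
Then use $\|\ell(y)-\Gamma_\mu(x)\|\le\|\ell\|_{Lip}D$ and Proposition 3.

Finally, (2) gives
$$\int\|\Gamma_\nu-\Gamma_\mu\|\,d\nu\le\iint\|\Phi_\mu(x,y)-\Phi_\mu(x,y')\|\,\lambda_\nu(dx)\,d\pi .$$
With (3) and the triangle inequality, this proves (4). ∎

Lower bounds must allow for an optimal coupling that rematches the outputs. The next lemma deals with this.

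**Lemma 15.** Let $E\subset\mathbb R^d$ be arbitrary. Fix weights $p_1,\dots,p_n>0$ with sum one, and put $\mu_X=\sum_ip_i\delta_{x_i}$. Let $F:E^n\to(\mathbb R^d)^n$ be continuous, with $\mathbb W_1(\mu_{F(X)},\mu_{F(X')})\le C\,\mathbb W_1(\mu_X,\mu_{X'})$ for all $X,X'$. Then
$$\sum_ip_i\|F_i(X')-F_i(X)\|\le C\sum_ip_i\|x_i'-x_i\|$$
for every $X$ and all $X'$ sufficiently near $X$. If $E$ is convex, this holds for all $X,X'$.

*Proof.* Let $f$ be the distance to the finite set $\{F_j(X)\}_j$. For $X'$ near $X$, continuity gives $f(F_i(X'))=\|F_i(X')-F_i(X)\|$, even if some outputs coincide. The left side therefore equals $\mu_{F(X')}(f)-\mu_{F(X)}(f)$. This is at most $C\,\mathbb W_1(\mu_X,\mu_{X'})\le C\sum_ip_i\|x_i'-x_i\|$.

If $E$ is convex, consider the set of $s\in[0,1]$ for which the inequality holds between $X$ and $X+s(X'-X)$. It is closed and contains 0. By the local statement and the triangle inequality, its maximum cannot be less than 1. ∎

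**Proof of Theorem 5.**

*(a)* The bound on $\sigma$ follows from (3). To prove $\tau(\mathbf A)\le\sigma$, let $\pi$ be an optimal coupling of $\mu$ and $\nu$. Put $\mu_s=(1-s)\mu+s\nu$, and write $\Gamma_s,\Phi_s,\lambda_s$ for the associated objects. Since $\mu_{s+h}-\mu_s=h(\nu-\mu)$, duality gives
$$\mathbb W_1\big((\Gamma_s)_\#\mu_s,(\Gamma_s)_\#\mu_{s+h}\big)\le h\int\|\Gamma_s(y)-\Gamma_s(y')\|\,d\pi .$$
By (2),
$$\mathbb W_1\big((\Gamma_s)_\#\mu_{s+h},(\Gamma_{s+h})_\#\mu_{s+h}\big)\le h\iint\|\Phi_s(x,y)-\Phi_s(x,y')\|\,\lambda_{s+h}(dx)\,d\pi .$$

The potential is bounded above and away from zero. So, uniformly in $s$, the function $\Phi_s$ is bounded and $\lambda_{s+h}-\lambda_s$ has total variation $O(h)$. The two right sides thus add up to at most $h\sigma\mathbb W_1(\mu,\nu)+O(h^2)$. Take $h=1/n$, sum over $s=0,h,\dots,1-h$, and let $n\to\infty$.

*(b)* Assume $\tau(\mathbf A)<\infty$. Let $\mu$ have finite support, and put $\mu^y=(1-p)\mu+p\delta_y$. Lemma 15 gives
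$$p\|\Gamma_{\mu^y}(y)-\Gamma_{\mu^{y'}}(y')\|+(1-p)\int\|\Gamma_{\mu^y}-\Gamma_{\mu^{y'}}\|\,d\mu\le\tau(\mathbf A)\,p\|y-y'\|.$$
By (2), $\Gamma_{\mu^y}=\Gamma_\mu+p\,\Phi_\mu(\cdot,y)/Z_{\mu^y}$. Dividing by $p$ and letting $p\to0$ yields $S_\mu(y,y')\le\tau(\mathbf A)\|y-y'\|$.

Weak convergence of $\mu$ implies uniform convergence of $Z_\mu$ and $\Gamma_\mu$. Hence $S_\mu(y,y')$ is weakly continuous in $\mu$, and the bound extends to all of $\mathcal P(E)$.

*(c)* Again assume $\tau(\mathbf A)<\infty$. Fix $y\ne y'$, put $b(x)=a(x,y)-a(x,y')$, and let $\psi(u)=1/(1+e^{-u})$. For $\mu=\psi(c)\delta_y+\psi(-c)\delta_{y'}$ we have
$$\Gamma_\mu(x)=y'+\psi(b(x)+c)(y-y').$$
By (b), $\Gamma_\mu$ is $\tau(\mathbf A)$-Lipschitz. Choosing $c=-b(x)$ gives, for all $x,x'$,
$$\|y-y'\|\,\big|\psi(b(x')-b(x))-\tfrac12\big|\le\tau(\mathbf A)\|x-x'\|.$$
Apply this along finer and finer subdivisions of a segment. Since $b$ is uniformly continuous and $\psi'(0)=1/4$, we obtain $\omega\le\tau(\mathbf A)$.

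Now make the additional assumptions. By Auerbach's lemma, there is a basis of unit vectors $e_1,\dots,e_d$ whose coordinate functionals have norm one. Given $u\in\mathbb R^d$, choose $j$ with $|u_j|$ maximal. For $k\ne j$ and $c\in\mathbb R$,
$$\|e_k+cu\|\ge\max\{|1+cu_k|,|cu_j|\}\ge\tfrac12 .$$
Thus $\sum_k\operatorname{dist}(e_k,\mathbb Ru)\ge(d-1)/2$.

Let $y$ be an interior point. Use (5) with $y'=y+he_k$, divide by $h$, and let $h\downarrow0$. This gives
$$\sigma\ge\int G(x,y)\operatorname{dist}\big(e_k,\mathbb R(y-\Gamma_\mu(x))\big)\,\lambda_\mu(dx).$$
Averaging over $k$ yields $\sigma\ge\frac{d-1}{2d}\lambda_\mu(G(\cdot,y))$. Interior points are dense in $E$, so Proposition 3 gives $\sigma\ge\kappa_0/4$.

Finally, the inequality $|e^u-e^v|\le|u-v|(e^u+e^v)/2$ and the equality in Proposition 3 give $\kappa_1\le\|a\|_{\infty,Lip}\,\kappa_0$. The upper bound now follows from (a). ∎

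From here on, $G(x,y)=e^{-|x-y|^2/2}$, $\ell=\mathrm{id}$, and the norm is Euclidean.

**Lemma 16.** Let $\mu$ be compactly supported. For $0\le t<1$, $0\le q\le2$, $c\in\mathbb R^d$ and any unit vector $v$,
$$\int|\langle x-c,v\rangle|^q\,e^{-(1-t)|x-c|^2}\,\lambda_\mu(dx)\le(1-t^2)^{-(d+q)/2}.$$

*Proof.* We may take $c=0$ and $v=e_1$. We use the standard expansion (see Steinwart et al., 2006)
$$G(x,x')=\sum_{n\in\mathbb N_0^d}\phi_n(x)\phi_n(x'),\qquad\phi_n(x)=e^{-|x|^2/2}\frac{x^n}{\sqrt{n!}}.$$
Let $f=\sum c_n\phi_n$ with $\sum c_n^2<\infty$. For a probability measure $\eta$, put $\tilde\eta=\operatorname{sign}(f)\,\eta$. Then
$$\eta(|f|)^2=\Big(\sum_nc_n\tilde\eta(\phi_n)\Big)^2\le\Big(\sum_nc_n^2\Big)\iint G\,d\tilde\eta\,d\tilde\eta\le\Big(\sum_nc_n^2\Big)\mathcal I(\eta).$$
The interchanges are justified by $\sum\phi_n^2=1$. Proposition 3 now gives $\lambda_\mu(f^2)\le\sum c_n^2$.

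Apply this to $f=e^{-|x|^2/2}e^{t|x|^2/2}$ and to $x_1f$. The sums $\sum c_n^2$ factor over coordinates, with factors
$$\sum_k\binom{2k}k\Big(\frac t2\Big)^{2k}=(1-t^2)^{-1/2},\qquad\sum_k(2k+1)\binom{2k}k\Big(\frac t2\Big)^{2k}=(1-t^2)^{-3/2}.$$
The second factor occurs only for the first coordinate of $x_1f$. This proves the cases $q=0$ and $q=2$, and Hölder's inequality gives the others. ∎

The matching examples are carried by spheres. For $d\ge6$ and $0\le t\le1/2$, put
$$d'=d-5,\qquad r_t^2=\frac{d't}{1-t^2},\qquad n_t=e^{(1-t)r_t^2}(1-t^2)^{-d'/2}.$$
Let $\eta_t$ be the uniform law on the centered sphere of radius $r_t$ in $\{e_1,e_2\}^\perp$. To pass from $d'$ to $d$ we will use $(1-t^2)^{5/2}\ge1/3$.

**Lemma 17.** We have $\mathcal I(\eta_t)\le2/n_t$ and $r_t^2\le\frac32\ln n_t$.

*Proof.* In dimension $d'+3$, the cosine of the angle between two independent uniform directions has density proportional to $(1-u^2)^{d'/2}$. Hence
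$$\mathcal I(\eta_t)=e^{-r_t^2}\,\frac{\int_{-1}^1e^{\varphi(u)}du}{\int_{-1}^1(1-u^2)^{d'/2}du},\qquad\varphi(u)=r_t^2u+\frac{d'}2\ln(1-u^2).$$
Since $\varphi'(t)=0$ and $\varphi''\le-d'$, the numerator is at most $e^{\varphi(t)}\sqrt{2\pi/d'}$. The denominator is at least $\int(1-d'u^2)_+\,du=4/(3\sqrt{d'})$. The first claim follows from $e^{\varphi(t)-r_t^2}=1/n_t$ and $\frac34\sqrt{2\pi}<2$.

For the second claim,
$$\ln n_t\ge(1-t)r_t^2+\frac{d't^2}2\ge\Big(1-t+\frac{3t}8\Big)r_t^2\ge\frac{11}{16}r_t^2.\qquad∎$$

**Proof of Theorem 7.**

*(a)* The double difference in the definition of $\omega$ equals $\langle x-x',y-y'\rangle$, so $\omega=D^2/4$. The derivative of $G(x,\cdot)$ in a unit direction $v$ is $\langle x-y,v\rangle G(x,y)$. Apply Lemma 16 with $t=1/2$ and $q=0,1$, integrating along $[y,y']$ in the second case. The equality in Proposition 3 turns these bounds into the stated bounds on $\kappa_0$ and $\kappa_1$.

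*(b), upper bound.* Center the ball at 0. Let $t$ attain $K=K(R,d)$, and put $c=y/(2-2t)$. Completing the square gives
$$\frac{1-2t}2|x|^2+\frac12|x-y|^2=(1-t)|x-c|^2+\frac{1-2t}{4(1-t)}|y|^2\ge(1-t)|x-c|^2+|y-c|^2.$$
So for $|x|\le R$,
$$G(x,y)\le e^{(1-2t)R^2/2}\,e^{-(1-t)|x-c|^2}\,e^{-|y-c|^2}.$$
Lemma 16 gives $\kappa_0\le K$. Using $|\langle x-y,v\rangle|\le|\langle x-c,v\rangle|+|y-c|$ and $se^{-s^2}\le1/2$, it also gives $\kappa_1\le(2/\sqrt3+1/2)K\le2K$. Therefore
$$\tau(\mathbf A)\le\omega+\kappa_0+D\kappa_1\le R^2+(1+4R)K.$$
This has the required order, because $K\le e^{1/2}$ when $R\le1$.

*(b), lower bound.* Dirac measures give $\tau(\mathbf A)\ge1$, and Theorem 5(c) gives $\tau(\mathbf A)\ge R^2$. If $R\le1$ or $d\le5$, then $K\le3$ and these bounds suffice.

Otherwise take the largest $t\in[0,1/2]$ with $r_t\le R$. Either $r_t=R$ or $t=1/2$, and in both cases
$$n_te^{-r_t^2/2}=e^{(1-2t)R^2/2}(1-t^2)^{-d'/2}\ge K/3.$$
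Write $I=\mathcal I(\eta_t)$. By symmetry, $Z_{\eta_t}=I$ on the support of $\eta_t$. Let $\mu=(1-p)\eta_t+p\delta_{Re_2}$, where $p\in(0,1)$ solves $pe^{-(r_t^2+R^2)/2}=(1-p)I$.

On the support of $\eta_t$ we then have $Z_\mu=2(1-p)I$ and $\langle\Gamma_\mu,e_2\rangle=R/2$. Keeping only the $e_2$-component of $\Phi_\mu$, Theorem 5(b) and Lemma 17 give
$$\tau(\mathbf A)\ge S_\mu(0,e_1)\ge\frac1{2I}\cdot\frac R2\,e^{-r_t^2/2}(1-e^{-1/2})\ge\frac{1-e^{-1/2}}{24}\,RK.\qquad∎$$

## Appendix B. Proofs From Section 5.2

Put $H=\sqrt{2\ln(2N)}\ge1$ and $\Lambda=\Lambda(N,d)\ge1$. For any probability measure $\nu$ on $\mathbb R^d$, the functions $Z_\nu$ and $\Gamma_\nu$ are smooth and (2) remains valid. Define
$$h_\nu(x)=\sqrt{2\ln(1/Z_\nu(x))}.$$
The Jensen estimate in the next proof is familiar from empirical Bayes theory (Jiang and Zhang, 2009).

**Lemma 18.** We have $|\Gamma_\nu(x)-x|\le h_\nu(x)$, and $h_\nu$ is 1-Lipschitz. If $h_\nu(x)\le H$, then for every $x'$,
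$$|\Gamma_\nu(x)-\Gamma_\nu(x')|\le(H+1)^2|x-x'|.$$

*Proof.* Let $Y$ have law $G(x,y)\nu(dy)/Z_\nu(x)$. By Jensen's inequality,
$$\mathbb E|Y-x|^2=2\,\mathbb E\ln\frac1{G(x,Y)}\le2\ln\mathbb E\frac1{G(x,Y)}=h_\nu(x)^2.$$
This proves the first claim. The Jacobian of $\Gamma_\nu$ at $x$ is the covariance matrix of $Y$, so its norm is at most $h_\nu(x)^2$.

Since $\nabla(h_\nu^2/2)=x-\Gamma_\nu(x)$, the function $\sqrt{h_\nu^2+\varepsilon}$ is 1-Lipschitz for every $\varepsilon>0$. Hence so is $h_\nu$.

Let $s=|x-x'|$. If $s\le1$, then $h_\nu\le H+1$ on $[x,x']$, and the Jacobian bound applies. If $s>1$, then
$$|\Gamma_\nu(x)-\Gamma_\nu(x')|\le H+s+(H+s)\le2(H+1)s\le(H+1)^2s.\qquad∎$$

**Proposition 19.** If $\mu=m(X)$ has $N$ tokens, then for all $y,y'\in\mathbb R^d$,
$$\int|G(x,y)-G(x,y')|\,\lambda_\mu(dx)\le\tfrac2{\sqrt3}\Lambda|y-y'|,$$
$$\int|\Phi_\mu(x,y)-\Phi_\mu(x,y')|\,\lambda_\mu(dx)\le6H\Lambda|y-y'|.$$

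*Proof.* At each token, $Z_\mu\ge1/N$. So $\lambda_\mu$ has mass at most $N$, and $h_\mu\le H$ at each token.

Let $t$ attain $\Lambda$ and put $q=2-2t$. Hölder's inequality gives $\lambda_\mu(g)\le[N^{1-2t}\lambda_\mu(g^q)]^{1/q}$ for $g\ge0$. Since $G^q=e^{-(1-t)|x-y|^2}$, Lemma 16 yields, for every $y$ and unit vector $v$,
$$\int G(x,y)\,\lambda_\mu(dx)\le\Lambda,\qquad\int|\langle x-y,v\rangle|\,G(x,y)\,\lambda_\mu(dx)\le\tfrac2{\sqrt3}\Lambda.\tag{6}$$
Integrating along $[y,y']$ proves the first claim.

At a token $x$, Lemma 18 shows that the derivative of $\Phi_\mu(x,\cdot)$ in direction $v$ has norm at most
$$G(x,y)\big[1+(|x-y|+H)\,|\langle x-y,v\rangle|\big].$$
If $s=|x-y|>2H$, then $s^2e^{-s^2/2}\le(4/e)e^{-H^2}\le1/N$. Whether or not $|x-y|>2H$, the norm is therefore at most
$$G(x,y)+3H|\langle x-y,v\rangle|\,G(x,y)+1/N.$$
By (6), its $\lambda_\mu$-integral is at most $\Lambda+2\sqrt3H\Lambda+1\le6H\Lambda$. Integrate along $[y,y']$ again. ∎

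**Proof of Theorem 9.**

*(a)* Let $W=\mathbb W_1(\mu,\nu)$, and write an optimal coupling as $\pi=\frac1N\sum_i\delta_{x_i}\otimes\pi_i$. Put
$$w_i=\int|x'-x_i|\,\pi_i(dx'),\qquad\Delta_i=\int|\Gamma_\mu(x_i)-\Gamma_\nu(x')|\,\pi_i(dx').$$
Then $W=\frac1N\sum w_i$, and it suffices to bound $\frac1N\sum\Delta_i$. Call $i$ *good* if $Z_\nu(x_i)\ge Z_\mu(x_i)/2$, and *bad* otherwise.

For good $i$ we have $h_\nu(x_i)\le H$. Lemma 18 gives
$$\Delta_i\le|\Gamma_\mu(x_i)-\Gamma_\nu(x_i)|+(H+1)^2w_i.$$
By (2) and Proposition 19,
$$\frac1N\sum_{i\text{ good}}|\Gamma_\mu(x_i)-\Gamma_\nu(x_i)|\le2\iint|\Phi_\mu(x,y)-\Phi_\mu(x,y')|\,\lambda_\mu(dx)\,d\pi\le12H\Lambda W.$$

The proportion of bad indices is at most $2\lambda_\mu(|Z_\mu-Z_\nu|)$. By Proposition 19, this is at most $\frac4{\sqrt3}\Lambda W$.

For any $i$, Markov's inequality shows that $\pi_i$ puts mass at least $1/2$ within distance $2w_i$ of $x_i$. Since $\nu\ge\pi_i/N$, we get $Z_\nu(x_i)\ge e^{-2w_i^2}/(2N)$, and so $h_\nu(x_i)\le H+2w_i$. By Lemma 18,
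$$|\Gamma_\mu(x_i)-\Gamma_\nu(x')|\le H+|x_i-x'|+h_\nu(x')\le2H+2|x_i-x'|+2w_i.$$
Thus $\Delta_i\le2H+4w_i\le2H+(H+1)^2w_i$. We use this bound for the bad indices.

Adding the contributions,
$$\frac1N\sum_i\Delta_i\le\Big[(H+1)^2+12H\Lambda+\tfrac8{\sqrt3}H\Lambda\Big]W\le(H^2+20H\Lambda)W.$$

*(b)* The upper bounds follow from (a). Constant sequences give $\tau_{N,d}\ge1$, and $\Lambda\le\sqrt N$. For the lower bounds we may therefore assume that $N$ exceeds a universal constant, and in particular that $N\ge256$.

Write $F_i(X)=\Gamma_{m(X)}(x_i)$. By Lemma 15, every smooth motion of the tokens satisfies
$$\sum_i\Big|\frac{dF_i}{ds}\Big|\le\tau_{N,d}\sum_i\Big|\frac{dx_i}{ds}\Big|.\tag{7}$$

*A sensitive query.* Write $N=2k+j$ with $j\in\{1,2\}$. Place $k$ tokens at each of $\pm\rho e_1$ and $j$ tokens at $se_1$. Choose $\rho$ so that $2ke^{-\rho^2/2}=\ln N$; then $\rho^2\sim2\ln N$. The output of each moving token is
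$$\frac{js+k\rho\,\big(e^{-(\rho-s)^2/2}-e^{-(\rho+s)^2/2}\big)}{j+k\big(e^{-(\rho-s)^2/2}+e^{-(\rho+s)^2/2}\big)}\,e_1.$$
Differentiating at $s=0$ and using (7) gives, uniformly in $d$,
$$\tau_{N,d}\ge\frac{j+\rho^2\ln N}{j+\ln N}=(2-o(1))\ln N.\tag{8}$$
Since $\Lambda\le(4/3)^{d/2}$, this proves the asymptotics for fixed $d$. It also proves the full lower bound for $d\le5$.

*An influential key.* Let $d\ge6$, and take the largest $t\in[0,1/2]$ with $n_t\le N$. Either $n_t=N$ or $t=1/2$, so $n_t^{1-2t}=N^{1-2t}$. Consequently
$$n_te^{-r_t^2/2}=\Big[n_t^{1-2t}(1-t^2)^{-d'/2}\Big]^{1/(2-2t)}\ge\Lambda/3.\tag{9}$$

Put $n=\lceil n_t/4\rceil$, $k=N-n-1\ge N/2$ and $\rho^2=2\ln k-r_t^2$. By Lemma 17,
$$\rho^2\ge\tfrac12\ln N-2\ln2\ge\tfrac14\ln N.$$
Draw $x_1,\dots,x_n$ independently from $\eta_t$. Add $k$ tokens at $\rho e_2$ and one token at $se_1$.

Since $ke^{-(r_t^2+\rho^2)/2}=1$, the unnormalized attention weights of $x_i$, for $i\le n$, sum to
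$$T_i(s)=2+\sum_{j\le n,\ j\ne i}G(x_i,x_j)+e^{-(r_t^2+s^2)/2}.$$
Moreover $\langle F_i,e_2\rangle=\rho/T_i(s)$. Applying (7) at $s=1$ gives, for every realization,
$$\tau_{N,d}\ge\rho\,e^{-(r_t^2+1)/2}\sum_{i\le n}T_i(1)^{-2}.$$

Lemma 17 gives $\mathbb E\,T_i(1)\le3+2(n-1)/n_t\le4$. By Jensen's inequality, $\mathbb E\,T_i(1)^{-2}\ge1/16$. Taking expectations and using (9),
$$\tau_{N,d}\ge\frac{\rho\,e^{-1/2}}{64}\,n_te^{-r_t^2/2}\ge\frac{e^{-1/2}}{384}\sqrt{\ln N}\,\Lambda .$$
Together with (8), this completes the proof. ∎
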